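\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Sharp worst-case widths for training both layers of a\\ ReLU network from a zero last layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a two-layer ReLU network with random unit hidden weights and a last layer initialized at zero. Training only the last layer gives zero squared loss on $n$ points once the width is of order $n\log n/\lambda$, where $\lambda$ is the smallest eigenvalue of the random features kernel matrix. We determine the worst-case cost of also training the hidden layer, by gradient flow from the same initialization. For data on the unit circle that span lines at least $\delta$ apart, a width of order $\|y\|^2\delta^{-6}$ suffices, where $y$ is the label vector. This is sharp. Take any data set on the circle without parallel points, and add five points with sufficiently small spacing $\delta$ and labels $0,1,0,1,0$. Gradient flow then converges to a positive loss, with high probability, throughout a range of widths that ends at a constant times $\delta^{-6}$. Last-layer training succeeds at the same widths. It follows that, for a bounded number of points with bounded labels, the worst-case width grows like $\lambda^{-2}$ in every dimension $d\geq2$. It also follows that there are quasi-uniform sets of $n$ points on the circle, with labels in $\{0,1\}$, whose threshold is of order $n^6$, although $O(n\log n)$ neurons suffice when the hidden layer is frozen. When training fails in these examples, it takes the feature matrix from full row-rank to a rank-deficient limit.
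\end{abstract}

\section{Introduction}
\label{sec:intro}

Wide neural networks can be trained to fit arbitrary labels~\cite{zhang}, and a large literature asks how wide is wide enough. Benson, Damle, and Townsend~\cite{BDT} observed that the question is easy when the hidden layer is frozen at its random initialization. Training is then the solution of an under-determined linear system. Started from a zero last layer, gradient descent reaches zero loss as soon as the width $m$ is of order $n\log n/\lambda$, where $\lambda$ is the smallest eigenvalue of the infinite-width feature Gram matrix. Oymak and Soltanolkotabi~\cite{OS} proved a similar bound.

The guarantees for a trained hidden layer ask for much more. Those of~\cite{du,SY,OS}, which start from a nonzero last layer, contain the fourth power of the inverse of a kernel eigenvalue. A rescaled and coupled initialization lowers this to the square~\cite{munteanu}. All of them are proved by keeping the network close to its linearization~\cite{chizat}, so the extra width might be needed only by the proofs. Benson, Damle, and Townsend asked whether their own guarantee improves when the hidden weights are trained too, since learning could improve the conditioning of the features. In an experiment they saw the conditioning get worse, and they suggested that freezing may be the faster route to zero loss.

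We answer this question for ReLU networks, in the model and with the initialization of their convergence theorem, and with both layers trained by gradient flow. Unfreezing the hidden layer can prevent zero training loss altogether, and it does so up to a width that we identify. For a bounded number of points with bounded labels, the worst-case width is of order $\lambda^{-2}$, in place of $\lambda^{-1}$ or less. For data on the circle with separation $\delta$, it is of order $\|y\|^2\delta^{-6}$, with no further dependence on $n$ and no logarithm. A frozen layer needs only $O(\delta^{-1}\log\delta^{-1})$ neurons on the same data. Data on the circle include univariate regression with a bias, after the inputs $(1,x)$ are normalized.

In Section~\ref{sec:model} we describe five points that cause the failure when they are planted in any data set on the circle without parallel points. The idea of planting a small bad set comes from~\cite{BDT}, where eight points make every bias-free ReLU feature matrix rank-deficient. Our five points act differently. The initial feature matrix has full row-rank, so the network starts with everything that it needs, and training then destroys that rank.

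The cause is a race between two time scales. A neuron whose kink lies among the five points moves it out of their middle in a time of order $\sqrt m$. Fitting the five labels takes a time of order $\delta^{-3}$. When $m\ll\delta^{-6}$ the kinks leave first, and the middle label can no longer be fit. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:failure} proves the failure. The main difficulty is that a single returning neuron could eventually repair the fit, so every neuron must be controlled for all time.

Several earlier results are close in spirit. That ReLU neurons gather in a few directions was described by Maennel, Bousquet, and Gelly~\cite{maennel} for small initializations. Williams et al.~\cite{williams} studied the attraction of kinks to the samples in one dimension. Boursier and Flammarion~\cite{BF} proved that the resulting loss of directions makes gradient flow fail on a three-point data set. They use a small initialization in the mean-field scaling, where the failure occurs at every width. Holzm\"uller and Steinwart~\cite{HS} proved failure when all biases start at zero. Our mechanism is also a loss of directions, but it takes place in the kernel scaling, where a large enough width always succeeds and the problem is to find that width. Spurious local minima of population losses are constructed in~\cite{SS,zimmermann}. The lower bounds in~\cite{munteanu} concern what a network or its linearization can represent, and the rank of random ReLU features and Jacobians is studied in~\cite{karhadkar,becchetti}. To our knowledge, no matching upper and lower bounds were known for the initialization considered here.

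Our lower bound is a worst-case statement about data that lie in a plane. It concerns gradient flow, the vanishing step size limit of gradient descent. It establishes failure in a range of widths directly below the threshold, and not at every smaller width.

\section{A two-layer network with both layers trained}
\label{sec:model}

Let $x_1,\dots,x_n\in\bbS^{d-1}$ be the columns of $X$, and let $y\in\R^n$ hold their labels. The network is
\[
f(x)=\frac1{\sqrt m}\sum_{j=1}^m\alpha_j\,(w_j^Tx)_+ .
\]
Its values on the data are $f(X)=Z\alpha$, where $Z=m^{-1/2}(X^TW)_+$ is the \emph{feature matrix}. As in~\cite{BDT}, the $w_j(0)$ are independent and uniform on $\bbS^{d-1}$, and $\alpha(0)=0$. We write $H=\mathbb{E}[Z(0)Z(0)^T]$ and $\lambda=\lambda_{\min}(H)$. Norms are Euclidean or spectral unless marked. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $A\lesssim B$ means $A\le CB$.

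\emph{Frozen training} is gradient descent on $\frac12\|Z\alpha-y\|^2$ in $\alpha$ alone. With a small enough step it reaches zero loss whenever $Z$ has full row-rank~\cite[Sect.~4.2]{BDT}. \emph{Joint training} is gradient flow on the same loss in $\alpha$ and $W$. It is convenient to measure labels in a unit $Y>0$ and to set
\[
r=\frac{y-f(X)}{Y},\qquad \varepsilon=\frac{Y}{\sqrt m}.
\]
A trajectory is an absolutely continuous curve that satisfies, for almost every $t$,
\begin{equation}
\label{eq:flow}
\dot\alpha_j=\varepsilon\, g_j^Tw_j,\qquad \dot w_j=\varepsilon\,\alpha_jg_j,\qquad g_j=\sum_{i=1}^n r_is_{ij}x_i .
\end{equation}
Here $s_{ij}=1$ if $w_j^Tx_i>0$, $s_{ij}=0$ if $w_j^Tx_i<0$, and $s_{ij}\in[0,1]$ otherwise. The equations do not depend on $Y$.

For data in a plane we also require that \emph{neurons do not rest on repelling kinks}. This means that, for almost every $t$ with $w_j^Tx_i=0$, it is not the case that $s_{ij}=1$ gives $\dot w_j^Tx_i>0$ while $s_{ij}=0$ gives $\dot w_j^Tx_i<0$. Every limit of gradient descent as the step size tends to zero has this property (Appendix~\ref{app:gd}). We do not assume that trajectories are unique.

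The derivative of an absolutely continuous function vanishes almost everywhere on its zero set, so the chain rule holds for every choice of the $s_{ij}$. With $L=\frac12\|r\|^2$, we obtain
\begin{equation}
\label{eq:identities}
\|w_j\|^2=1+\alpha_j^2,\qquad -\dot L=Q:=\frac1m\sum_{j=1}^m\Big((g_j^Tw_j)^2+\alpha_j^2\|g_j\|^2\Big).
\end{equation}
We let $P(t)=\int_0^t\sqrt Q$, so that $YP$ is the length of the trajectory.

Write $e(\psi)=(\cos\psi,\sin\psi)^T$. A data set on $\bbS^1$ is \emph{$\delta$-separated} if the lines spanned by any two of its points make an angle of at least $\delta$.

\begin{definition}
\label{def:comb}
A \emph{comb} with spacing $\delta$, height $Y$, and tolerance $\omega$ consists of five points $x_i=e(\psi_0+\delta t_i)$ with labels $Y\bar y_i$, where
\[
\|(t_1,\dots,t_5)-(-2,-1,0,1,2)\|_\infty\le\omega,\qquad \|\bar y-(0,1,0,1,0)\|_\infty\le\omega .
\]
\end{definition}

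\begin{theorem}
\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let a data set on $\bbS^1$ consist of a comb with spacing $\delta$, height $Y$, and tolerance $c$, together with any number of other labeled points. Suppose that the line through each of the other points makes an angle of at least $h\le1$ with the line through every other data point. If
\begin{equation}
\label{eq:window}
\delta\le c\,h\Big(\frac{Y}{\|y\|}\Big)^4
\qquad\text{and}\qquad
C\sqrt{\frac\delta h}\;\frac{Y^2}{\delta^6}\le m\le c\,\frac{Y^2}{\delta^6},
\end{equation}
then the following hold with probability at least $1-C\delta^{-1}e^{-cm\delta}$.
\begin{enumerate}
\item The matrix $Z(0)$ has full row-rank, so frozen training reaches zero loss.
\item Every trajectory of joint training satisfies $\|f(X)-y\|\ge0.8\,Y$ for all $t\ge0$. It converges to a network that fits all the points outside the comb and whose feature matrix does not have full row-rank.
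\end{enumerate}
\end{theorem}

The proof occupies Section~\ref{sec:failure}. Every data set on the circle without parallel points has a gap that can hold a comb, and~\eqref{eq:window} is a nonempty range once $\delta$ is small enough. The positive tolerance shows that the failure does not rest on a symmetry. The last assertion says that the condition number of the feature matrix is finite at initialization and tends to infinity during training.

Theorem~\ref{thm:circle} below shows that $C\|y\|^2\delta^{-6}$ neurons suffice on every $\delta$-separated data set. The upper end of~\eqref{eq:window} is therefore the right one whenever $\|y\|\lesssim Y$. We record two consequences.

\begin{corollary}
\label{cor:lambda}
Fix $d\ge2$. There are data sets of five points in $\bbS^{d-1}$, with labels $0,1,0,1,0$ and with $\lambda$ arbitrarily small, on which joint training fails to reach zero loss whenever
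\[
C_d\,\lambda^{-11/6}\le m\le c\,\lambda^{-2},
\]
with probability tending to one as $\lambda\to0$. Conversely, on every data set with $\lambda>0$, bounded $n$, and bounded labels, $O(\lambda^{-2})$ neurons suffice with any prescribed probability less than one.
\end{corollary}
\begin{proof}
For $d=2$, use a comb alone, with $Y=h=1$. Proposition~\ref{prop:frozen} shows that $\lambda$ is of order $\delta^3$, so the first claim is Theorem~\ref{thm:main}. Appendix~\ref{app:dim} transfers it to $d>2$. The converse is Theorem~\ref{thm:general}.
\end{proof}

\begin{corollary}
\label{cor:n6}
There are absolute constants $c,C>0$ such that, for every large $n$, there is a set of $n$ points on $\bbS^1$ with labels in $\{0,1\}$ that has the following properties. The angles between consecutive lines all lie in $[c/n,C/n]$, and at any given width in the stated range, with probability at least $1-1/n$,
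\begin{itemize}
\item frozen training reaches zero loss if $m\ge Cn\log n$;
\item joint training does not reach zero loss if $cn^6\le m\le2cn^6$;
\item joint training reaches zero loss if $m\ge Cn^6$.
\end{itemize}
\end{corollary}
\begin{proof}
Take $n-4$ equally spaced lines, with one point labeled $0$ on each. Replace one of these points by a comb of height $1$, tolerance $0$, and spacing $\delta=c_0/n$. We may take $h=1/n$, and $\|y\|^2=2$. For a small absolute constant $c_0$, the first condition in~\eqref{eq:window} holds, and the endpoints of the second are multiples of $n^6$ with ratio at least two. Now apply Proposition~\ref{prop:frozen}, Theorem~\ref{thm:main}, and Theorem~\ref{thm:circle}.
\end{proof}

\begin{remark}
If these labels are rescaled to have mean square one, then $Y^2=n/2$ and the threshold for joint training becomes $n^7$. The bound for frozen training does not change.
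\end{remark}

\section{Widths that suffice}
\label{sec:upper}

Throughout this section $Y=1$. We will use a standard consequence of~\eqref{eq:identities}. If $Q\ge\kappa\|r\|^2$ on $[0,t]$, then $\frac{d}{dt}\|r\|=-Q/\|r\|\le-\sqrt{\kappa Q}$ there, and so
\begin{equation}
\label{eq:PL}
\|r(t)\|\le e^{-\kappa t}\|y\|,\qquad P(t)\le\|y\|/\sqrt\kappa .
\end{equation}

\subsection{Arbitrary dimension}

The first bound comes from a familiar perturbation argument, used for example by Nguyen~\cite{nguyen}. We include it to show that the exponent in Corollary~\ref{cor:lambda} is the largest possible.

\begin{theorem}
\label{thm:general}
Let $\lambda>0$ and $0<p<1$. If
\[
m\ge\max\Big\{\frac{10n\log(2n/p)}{\lambda},\ \frac{40\|X\|^2\|y\|^2}{\lambda^2}\Big\},
\]
then with probability at least $1-p$ joint training satisfies $\|f(X)-y\|\le e^{-\lambda t/4}\|y\|$ for all $t$.
\end{theorem}
\begin{proof}
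By the matrix Chernoff bound in~\cite[Sect.~2.2]{BDT}, the first condition gives $\sigma_{\min}(Z(0))\ge\sqrt{\lambda/2}$ with probability at least $1-p$. As long as $\sigma_{\min}(Z)\ge\sqrt\lambda/2$, we have $Q\ge\|Z^Tr\|^2\ge\lambda\|r\|^2/4$. Then~\eqref{eq:PL} gives $\|\alpha\|\le2\|y\|/\sqrt\lambda$ and $\int\|r\|\,dt\le4\|y\|/\lambda$. Since $\|\dot W\|_F\le m^{-1/2}\|\alpha\|\|X\|\|r\|$,
\[
\|Z(t)-Z(0)\|\le\frac{\|X\|\,\|W(t)-W(0)\|_F}{\sqrt m}\le\frac{8\|X\|^2\|y\|^2}{m\lambda^{3/2}}\le\frac{\sqrt\lambda}5 .
\]
As $2^{-1/2}-1/5>1/2$, the bound on $\sigma_{\min}(Z)$ never fails.
\end{proof}

\subsection{Data on the circle}

Let $d=2$. The lines $\{w:w^Tx_i=0\}$ cut the circle of directions into $2n$ open arcs, which we call \emph{cells}. For $v\in\R^n$, the function $w\mapsto\sum_iv_i(w^Tx_i)_+$ is linear on each cell $I$. Call its gradient $g_I(v)$. The gradients on adjacent cells differ by $\pm v_ix_i$, so
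\begin{equation}
\label{eq:jumps}
\|v\|^2\le2\sum_I\|g_I(v)\|^2 .
\end{equation}

Divide the circle into $\lceil1000/\delta\rceil$ equal arcs. Let $\cE$ be the event that each of them contains between half and twice its expected number of the $w_j(0)$. By Chernoff's bound, $\Pr(\cE)\ge1-C\delta^{-1}e^{-cm\delta}$. On $\cE$, every arc of length $\ell\ge\delta/10$ initially holds between $cm\ell$ and $Cm\ell$ neurons. This is the only property of the initialization that we use from now on.

\begin{proposition}
\label{prop:frozen}
For $(\delta/2)$-separated data on $\bbS^1$ we have $\lambda\gtrsim\delta^3$, and on $\cE$ the matrix $Z(0)$ has full row-rank. If the data contain a comb of spacing $\delta$ and small tolerance, then also $\lambda\lesssim\delta^3$.
\end{proposition}
\begin{proof}
A cell $I$ of length $\ell$ contributes at least $c\ell^3\|g_I(v)\|^2$ to $v^THv$, so the lower bound follows from~\eqref{eq:jumps}. On $\cE$, each cell contains two linearly independent $w_j(0)$. Hence $v^TZ(0)=0$ forces every $g_I(v)$, and therefore $v$, to vanish. For the upper bound, take a unit vector $v$ supported on three consecutive points of the comb with $\sum_iv_ix_i=0$. Then $\sum_iv_i(w^Tx_i)_+$ is $O(\delta)$ on two arcs of length $O(\delta)$ and is zero elsewhere on the circle.
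\end{proof}

The next lemma says that the dissipation $Q$ bounds the force on every neuron in a cell. We write $g_I=g_I(r)$.

\begin{lemma}
\label{lem:cell}
Assume $\cE$. Let $\mathcal I$ be a family of cells of lengths $\ell_I\ge\delta/2$. Suppose that the neurons that started in the second and fourth fifths of each $I\in\mathcal I$ have turned by at most $\ell_I/20$. Then
\[
Q\gtrsim\sum_{I\in\mathcal I}\Big(\ell_I\sup_{v\in I}(g_I^Tv)^2+\ell_I^3\|g_I\|^2\Big).
\]
\end{lemma}
\begin{proof}
Take one neuron from each of the two fifths, with current weights $w$ and $\tilde w$. Both lie in $I$ and have norm at least one, and the angle between them is in $[\ell_I/10,\,7\ell_I/10]$. Since $\ell_I\le\pi$, it follows that
\[
\ell_I\|g_I\|+\sup_{v\in I}|g_I^Tv|\lesssim|g_I^Tw|+|g_I^T\tilde w| .
\]
Square this and average over all such pairs. Each fifth holds at least $cm\ell_I$ neurons, so the claim follows from~\eqref{eq:identities}.
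\end{proof}

\begin{theorem}
\label{thm:circle}
Let the data on $\bbS^1$ be $\delta$-separated and let $m\ge C\|y\|^2\delta^{-6}$. Then, with probability at least $1-C\delta^{-1}e^{-cm\delta}$, joint training satisfies $\|f(X)-y\|\le e^{-c\delta^3t}\|y\|$ for all $t$.
\end{theorem}
\begin{proof}
Assume $\cE$, and work up to the first time that some neuron has turned by $\delta/20$ or has $|\alpha_j|=1$. Lemma~\ref{lem:cell} and~\eqref{eq:jumps} give $Q\gtrsim\delta^3\|r\|^2$, so $P\lesssim\|y\|\delta^{-3/2}$ by~\eqref{eq:PL}. Each $g_j$ is the gradient on a cell or a convex combination of the gradients on two adjacent cells. Thus the lemma also gives $|g_j^Tw_j|\lesssim\sqrt{Q/\delta}$ and $\|g_j\|\lesssim\sqrt{Q/\delta^3}$. Integrating~\eqref{eq:flow},
\[
|\alpha_j|\lesssim\frac{P}{\sqrt{m\delta}}\lesssim\frac{\|y\|}{\delta^2\sqrt m},
\qquad
\|w_j-w_j(0)\|\lesssim\frac{P^2}{m\delta^2}\lesssim\frac{\|y\|^2}{m\delta^5}.
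\]
For $C$ large these are at most $1/2$ and $\delta/40$, so the stopping time is infinite.
\end{proof}

\section{Failure of joint training}
\label{sec:failure}

We now prove Theorem~\ref{thm:main}. Its first assertion is contained in Proposition~\ref{prop:frozen}. For the second, assume $\cE$, rotate so that $\psi_0=0$, and let $x_1,\dots,x_5$ be the comb. Take the unit $Y$ to be the height of the comb, and put
\[
\theta=\frac{\delta^3}{\varepsilon}=\frac{\delta^3\sqrt m}{Y},\qquad \Lambda=\max\Big\{\frac{\|y\|}Y,\frac1\theta\Big\}.
\]
The hypotheses say that $\theta$, $\Lambda^4\delta/h$, and the tolerance are small. It is therefore enough to consider a sequence of instances along which these three quantities tend to zero, and to prove the conclusion for all but finitely many of them. The symbol $o(1)$ refers to this sequence and is uniform over times and neurons.

We use the time $\tau=\varepsilon t$, and a prime on a quantity that depends on time means $d/d\tau$. Statements about derivatives hold for almost every time. Define
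\begin{equation}
\label{eq:scales}
q=\sqrt{Q/\delta^3},\qquad \zeta=q\sqrt{\delta/h},\qquad K=1+\delta^{3/2}P,\qquad J=\int_0^\tau\zeta .
\end{equation}
Then $\int_0^\tau q=(K-1)/\theta$. In particular, $J=o(\theta)$ as long as $K$ is bounded. We will see that the rest of the data set acts on the comb only through errors of size $\zeta$.

\subsection{The dynamics near the comb}

Split $r$ into its part $r_c\in\R^5$ on the comb and its part $r_o$ on the other points. Let $\cV\subset\R^5$ consist of the restrictions of linear functions to the comb. It has the basis $(\cos\delta t_i)_i$, $(\delta^{-1}\sin\delta t_i)_i$, which tends to $(1,1,1,1,1)$, $(-2,-1,0,1,2)$. Let $\Pi$ be the orthogonal projection onto $\cV$, and set
\[
\rho=(I-\Pi)r_c,\qquad \eta_\xi=\big(\delta^{-1}(\sin\delta(\xi-t_i))_+\big)_{i\le5},\qquad \varphi(\xi)=\rho^T\eta_\xi\qquad(|\xi|\le4).
\]
The potential $\varphi$ vanishes outside $(t_1,t_5)$. On $(t_k,t_{k+1})$ its slope $\partial\varphi$ is $\rho_1+\dots+\rho_k+O(\delta^2\|\rho\|)$. Initially
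\begin{equation}
\label{eq:rho0}
\rho(0)=\tfrac15(-2,3,-2,3,-2)+o(1).
\end{equation}
The four slopes are then close to $-\frac25,\frac15,-\frac15,\frac25$. So $\varphi$ has the shape of a W, with minima $-\frac25$ at $t_2$ and $t_4$ and a local maximum $-\frac15$ at $t_3$.

We say that a neuron is at \emph{position} $\xi$ if $w^Te(\delta\xi)=0$. It is \emph{near} if it starts at a position with $|\xi|\le3$, and \emph{far} otherwise. For a near neuron we write $b=\alpha/\delta$. For any quantity $F$ attached to the near neurons, let $\av F=(m\delta)^{-1}\sum_{\text{near}}F$. Note that $\av1\lesssim1$.

Let $K_0$ and $K_1$ be large absolute constants, to be fixed in Section~\ref{sec:late}. Terms $o(1)$ may depend on them, but constants hidden in $\lesssim$ and $O(\cdot)$ do not. We work up to the first time that one of the following conditions fails:
\begin{equation}
\label{eq:A}
\begin{gathered}
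K\le K_0,\qquad\text{near neurons have }|b|\le K_1/\theta\text{ and }|\xi|\le4,\\
\text{far neurons have turned by at most }\delta/2\text{ and have }|\alpha|\le\delta.
\end{gathered}
\end{equation}
Under~\eqref{eq:A}, every neuron has $\|w\|=1+o(1)$, and every near neuron has
\begin{equation}
\label{eq:budget}
\int_0^\tau|b|\,\zeta\le K_1J/\theta=o(1).
\end{equation}

\begin{lemma}
\label{lem:reduced}
While~\eqref{eq:A} holds, we have $\|r_o\|+\|\Pi r_c\|\lesssim\zeta$, and every near neuron satisfies
\begin{equation}
\label{eq:reduced}
b'=\|w\|\,\varphi(\xi)+O(\zeta),\qquad \xi'=\frac b{\|w\|}\big(\partial\varphi(\xi)+O(\zeta)\big).
\end{equation}
At $\xi=t_i$, the symbol $\partial\varphi$ stands for a value between the two one-sided slopes. Moreover,
\begin{equation}
\label{eq:averages}
\av{(b')^2+(\xi')^2}\le q^2,\qquad \av{b^2}\le K^2/\theta^2,\qquad \rho=\rho(0)-\theta(I-\Pi)\av{b\,\|w\|\,\eta_\xi}.
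\end{equation}
Finally, far neurons have $|\alpha|=o(\delta)$ and have turned by $o(\delta)$, and near neurons have $|\xi|\le3+o(1)$.
\end{lemma}
\begin{proof}
Call a cell \emph{exterior} unless it lies between two lines of the comb. Exterior cells have length at least $h$, so Lemma~\ref{lem:cell} applies to them. Since $Q=h\delta^2\zeta^2$, it gives
\begin{equation}
\label{eq:exterior}
\sum_{I\text{ exterior}}\|g_I\|^2\lesssim\zeta^2,\qquad \sup_{v\in I}|g_I^Tv|\lesssim\delta\zeta\quad(I\text{ exterior}).
\end{equation}
The entries of $r_o$ are jumps between exterior cells, so $\|r_o\|\lesssim\zeta$.

The directions with positions in $[t_1,t_5]$ form two antipodal arcs. Fix one of them, and let $g_-$ and $g_+$ be the gradients on the adjacent exterior cells, on which the comb is inactive and active respectively. By~\eqref{eq:exterior}, $\|g_\pm\|\lesssim\zeta$, and $|g_\pm^Tv|\lesssim\delta\zeta$ for all unit vectors $v$ within $O(\delta)$ of the arc, including $v=(0,1)^T$ up to sign. The two coordinates of $g_+-g_-=\sum_{i\le5}r_ix_i$ are therefore $O(\zeta)$ and $O(\delta\zeta)$. This means that $\|\Pi r_c\|\lesssim\zeta$.

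For a near neuron at this arc,
\begin{equation}
\label{eq:split}
g=g^0+\sum_{i\le5}\rho_is_ix_i,\qquad g^0=g_-+\sum_{i\le5}(\Pi r_c)_is_ix_i .
\end{equation}
For every choice of the $s_i$ we have $\|g^0\|\lesssim\zeta$ and $|w^Tg^0|\lesssim\delta\zeta$. Also $\sum_i\rho_i(w^Tx_i)_+=\delta\|w\|\varphi(\xi)$. This holds on both arcs, because $\sum_i\rho_ix_i=0$. Taking the radial and angular parts of~\eqref{eq:flow} gives~\eqref{eq:reduced}.

The first inequality in~\eqref{eq:averages} is the contribution of the near neurons to~\eqref{eq:identities}. The second follows from $\|\alpha\|\le YP$. For the identity, note that a far neuron is linear on the comb, while a near neuron restricts to $\delta\|w\|\eta_\xi$ modulo $\cV$.

A far neuron meets only exterior cells and their boundaries. By~\eqref{eq:exterior}, it has $|\alpha|\lesssim\delta J$ and turns by $O(\delta J^2)$. A near neuron outside $[t_1,t_5]$ has $|\xi'|\lesssim|b|\zeta$, and~\eqref{eq:budget} applies.
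\end{proof}

Thus only the bounds on $K$ and on $|b|$ can be the first to fail in~\eqref{eq:A}.

We need some notation for the near neurons. The \emph{depth} $D=D(\xi)$ is the tent function that equals $1$ at $t_3$ and vanishes outside $(t_2,t_4)$. A near neuron is \emph{left} if $\xi<t_3$ and \emph{right} if $\xi>t_3$. For a left neuron, let $\bar\xi$ be the point of $[t_1,t_2]$ closest to $\xi$, and define
\[
z=\|w\|\,\delta^{-1}\sin\delta(\bar\xi-t_1),\qquad u=z+b .
\]
Thus $z$ rises from $0$ to $1+o(1)$ across the outer gap $[t_1,t_2]$, where it equals $|w^Tx_1|/\delta$. For a right neuron, $z$ and $u$ are defined by reflection. All arguments below are written for left neurons and apply equally to right neurons.

In the outer gap, the sum in~\eqref{eq:split} is $\rho_1x_1$ or $-\rho_1x_1$, according to the sign of $w^Tx_1$. Hence, when $\|\rho\|\lesssim1$, a left neuron satisfies
\begin{equation}
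\label{eq:outer}
b'=\rho_1z+O(\zeta+D),\qquad
z'=\begin{cases}
0,&\xi\le t_1,\\
\rho_1b+O(|b|\zeta),&t_1<\xi<t_2,\\
\delta^2bb'z/\|w\|^2,&\xi\ge t_2 .
\end{cases}
\end{equation}
In particular, $u'=\rho_1u+O((1+|b|)\zeta)$ in the outer gap. We will show that $u$ becomes and stays at most $o(1)$. This forces any neuron that reaches $t_2$ to have a negative last-layer weight.

Negative neurons are expelled from the middle of the comb. Suppose that $\|\rho\|\lesssim1$ and that
\begin{equation}
\label{eq:ridge}
\partial\varphi\ge\tfrac1{10}\text{ on }(t_2,t_3),\qquad \partial\varphi\le-\tfrac1{10}\text{ on }(t_3,t_4).
\end{equation}
Then
\begin{equation}
\label{eq:drift}
D'\le-c|b|+C\big(b_++|b|\zeta\big)\qquad\text{whenever }D>0.
\end{equation}
For $\xi\ne t_3$ this follows from~\eqref{eq:reduced}. On $\{\xi=t_3\}$ we have $D'=0$ almost everywhere, so~\eqref{eq:drift} could fail only if $b<0$ and $\zeta$ is small. The kink is then repelling, and neurons do not rest on repelling kinks.

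Finally, when no neuron is at $t_3$, put
\[
S_1=-\theta\av{bz\,\one_{\rm left}},\qquad S_5=-\theta\av{bz\,\one_{\rm right}},\qquad N=\theta\av{|b|D}.
\]
By~\eqref{eq:averages}, $|S_1|+|S_5|\lesssim K$ and $\rho=\rho(0)+(I-\Pi)(S_1e_1+S_5e_5)+O(N)$, where $e_i$ are the coordinate vectors of $\R^5$. We have $(I-\Pi)e_1=\frac15(2,-2,-1,0,1)+o(1)$, and $(I-\Pi)e_5$ is its mirror image. So, when $\|\rho\|\lesssim1$ and $N\le1$, up to errors $O(N)+o(1)$,
\begin{equation}
\label{eq:algebra}
\begin{gathered}
5\rho_1=2S_1+S_5-2,\qquad 5(\rho_1+\rho_2)=1+S_5,\\
\|\rho\|^2=\tfrac65+\tfrac25\big(S_1^2+S_1S_5+S_5^2-2S_1-2S_5\big).
\end{gathered}
\end{equation}
The mirror images of these formulas hold too.

\subsection{Early behavior}

\begin{lemma}
\label{lem:early}
There are absolute constants $c_1,c_2,s_0>0$, with $8s_0\le c_2$, such that the following holds for $\tau_1=c_1/\theta$. On $[0,\tau_1]$, conditions~\eqref{eq:A} hold with $K\lesssim1$ and $|b|\lesssim1/\theta$. At time $\tau_1$,
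\[
2L\le\tfrac65-c_2,\qquad S_1,S_5\ge2s_0,
\]
and every near neuron has $D=o(1)$ and $u\le o(1)$.
\end{lemma}
\begin{proof}
\emph{The potential keeps its shape.} While~\eqref{eq:A} holds and $\|\rho-\rho(0)\|\le1/100$, equation~\eqref{eq:reduced} gives $|b|\lesssim\tau+J$. Then~\eqref{eq:averages} gives $\|\rho-\rho(0)\|\lesssim\theta\tau+o(1)$. Choose $c_1$ so that this stays below $1/200$ for $\tau\le\tau_1$. By~\eqref{eq:rho0}, during this period~\eqref{eq:ridge} holds and
\[
\rho_1,\rho_5\le-\tfrac3{10},\qquad \varphi\le0,\qquad \varphi\le-\tfrac1{10}\text{ on }[t_2-\tfrac12,\,t_4+\tfrac12].
\]

\emph{The length is bounded.} Let $T=\delta^{-3}\Lambda^{-2}$. Since $\int Q\,dt\le L(0)\le\Lambda^2/2$, the Cauchy--Schwarz inequality gives $P(T)\le\delta^{-3/2}$. It follows that $K\le2$ up to time $T$. There is also a time $t_*\le T$ at which $Q\le\Lambda^2/T$ and the bounds of Lemma~\ref{lem:reduced} hold. At that time $\zeta^2\le\Lambda^4\delta/h=o(1)$, and $\rho=\rho(0)+o(1)$ because $\varepsilon T\le\theta$. Therefore
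\begin{equation}
\label{eq:L0}
2L(t_*)=\|r_o\|^2+\|\Pi r_c\|^2+\|\rho\|^2=\tfrac65+o(1).
\end{equation}
The time $\tau_1$ corresponds to $t=c_1\delta^{-3}$. A second use of Cauchy--Schwarz gives $K\lesssim1$ up to that time. So~\eqref{eq:A} holds on $[0,\tau_1]$ if $K_0$ and $K_1$ are large enough.

\emph{The middle is emptied.} Since $\varphi\le0$, every near neuron has $b_+\lesssim J=o(\theta)$. Together with~\eqref{eq:budget}, this gives
\begin{equation}
\label{eq:earlybudget}
\int_0^{\tau_1}\big(b_++|b|\zeta\big)=o(1).
\end{equation}
Consider a maximal time interval on which $D>0$, starting at time $\sigma$. On it, $b\le-(\tau-\sigma)/10+O(J)$. By~\eqref{eq:drift} and~\eqref{eq:earlybudget},
\[
D(\tau)\le D(\sigma)-c(\tau-\sigma)^2+o(1).
\]
Either $D(\sigma)=0$, or $\sigma=0$ and the interval has length at most $C$. Hence every near neuron has $D=o(1)$ on $[C,\tau_1]$, and it stays left or stays right during that period.

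\emph{The quantity $u$ becomes small.} Take a left neuron and a time in $[C,\tau_1]$ at which $u>0$. Then $|b|\le2$ and $u\le2$. If $\xi\le t_1$, then $u=b\lesssim J$. If $t_1<\xi<t_2$, then $u'\le-\frac3{10}u+C\zeta$ by~\eqref{eq:outer}. If $\xi\ge t_2$, then $u'=(1+o(1))b'\le-cu+C\zeta$. It follows that $u(\tau_1)\lesssim e^{-c/\theta}+J=o(1)$.

\emph{Weight accumulates near $t_2$ and $t_4$.} Consider the neurons that start in $[t_2-\frac14,t_2]$. There are at least $cm\delta$ of them. In the outer gap they move left at speed at most $C(b_++|b|\zeta)$, and they never have more than $o(1)$ depth. So they stay in $[t_2-\frac12,t_2+o(1)]$, where $b'\le-\frac1{10}+C\zeta$. At time $\tau_1$ they contribute at least a positive absolute constant to $S_1$. The other neurons contribute at least $-o(1)$. The same holds for $S_5$.

These neurons also show, by~\eqref{eq:averages}, that $q\gtrsim\frac1{10}-C\zeta$. Since $\zeta=o(q)$, we get $Q\gtrsim\delta^3$ up to time $t=c_1\delta^{-3}$. Integrating from $t_*$ and using~\eqref{eq:L0} gives the bound on $L$. Finally, decrease $s_0$ if necessary so that $8s_0\le c_2$.
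\end{proof}

\subsection{Long-term behavior}
\label{sec:late}

After time $\tau_1$ the potential changes shape, and $\varphi(t_3)$ eventually becomes positive. A neuron with $b>0$ that reached the middle of the comb could then grow and fit the remaining residual. We show that none does.

Let $\cU=\cV+\operatorname{span}\{e_1,e_5\}$. Its orthogonal complement in $\R^5$ is a line. The projection of $\bar y$ onto this line is
\[
r^*=\tfrac13(0,1,-2,1,0)+o(1),
\]
and the first and last entries of $r^*$ are exactly zero. Put $L^*=\frac12\|r^*\|^2=\frac13+o(1)$. The function $\xi\mapsto(r^*)^T\eta_\xi$ is nonnegative and at most $CD(\xi)$.

\begin{lemma}
\label{lem:late}
The constants $K_0$ and $K_1$ can be chosen so that~\eqref{eq:A} holds for all time. For almost every $\tau\ge\tau_1$,
\[
\tfrac12\|r_o\|^2\le L-L^*\lesssim K_0^2q^2,\qquad \av{\one_{D>0}}\lesssim q^2 .
\]
\end{lemma}
\begin{proof}
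Let $\nu>0$ be small in terms of $K_0$. Starting at $\tau_1$, we work up to the first time that~\eqref{eq:A} or one of the conditions
\begin{equation}
\label{eq:B}
S_1,S_5\ge s_0,\qquad D\le\nu\ \text{ and }\ u\le\tfrac14\ \text{ for every near neuron}
\end{equation}
fails. By Lemma~\ref{lem:early}, they all hold strictly at $\tau_1$. We improve each of them, which shows that this time is infinite.

Three facts are immediate. First, $\|\rho\|^2\le2L\le\frac65-c_2$. Second, a neuron with $\xi\in[t_2,t_4]$ has $b=u-z\le-\frac12$. Third, $N\lesssim\nu K_0$ is small, so~\eqref{eq:algebra} and $S_1,S_5\ge0$ imply~\eqref{eq:ridge}.

\emph{Step 1: depth.} Integrating~\eqref{eq:drift} from $\tau_1$ and using~\eqref{eq:budget}, we find for every near neuron that
\begin{equation}
\label{eq:depth}
D=o(1),\qquad \int_{\tau_1}^\tau\one_{D>0}=o(1).
\end{equation}
This improves the bound on $D$ and shows that $N=o(1)$.

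If $\zeta$ is below a small absolute constant, then a neuron with $D>0$ has $|\xi'|\gtrsim|b|$. Otherwise $q^2\gtrsim h/\delta\ge K_0^2/\theta^2\ge\av{b^2}$. In both cases~\eqref{eq:averages} gives $\av{b^2\one_{D>0}}\lesssim q^2$. Since $|b|\ge\frac12$ when $D>0$,
\begin{equation}
\label{eq:penetration}
\av{\one_{D>0}}+N\lesssim q^2 .
\end{equation}

\emph{Step 2: length.} By Cauchy--Schwarz and~\eqref{eq:averages}, we have $s_0\le S_1\le K\av{z^2\one_{\rm left}}^{1/2}$. By~\eqref{eq:outer} and~\eqref{eq:penetration},
\[
|\rho_1|\,\av{z^2\one_{\rm left}}^{1/2}\lesssim\av{(b')^2}^{1/2}+\zeta+\av{D^2}^{1/2}\lesssim q .
\]
Hence
\begin{equation}
\label{eq:coercive}
|\rho_1|+|\rho_5|\lesssim Kq .
\end{equation}
The component of $r_c$ in $\cU$ is therefore $O(\|\Pi r_c\|+|\rho_1|+|\rho_5|)=O(Kq)$. To find the other component, note that
\[
(r^*)^Tr_c=\|r^*\|^2-\theta\av{b\,\|w\|\,(r^*)^T\eta_\xi}.
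\]
Only neurons with $D>0$ contribute to the average, and they have $b<0$. So the component of $r_c$ orthogonal to $\cU$ is $(1+\beta)r^*$ with $0\le\beta\lesssim N$. It follows that
\begin{equation}
\label{eq:loj}
\tfrac12\|r_o\|^2\le L-L^*\lesssim\zeta^2+K^2q^2+N\lesssim K^2q^2 .
\end{equation}
We now use \L ojasiewicz's length argument~\cite{loj}, applied to $\log K$. While $L>L^*$,
\[
\frac{\dot K}K=\frac{\delta^{3/2}\sqrt Q}K\lesssim\frac Q{\sqrt{L-L^*}}=-2\frac d{dt}\sqrt{L-L^*}.
\]
If $L$ reaches $L^*$, then $Q=0$ from then on. Since $K(\tau_1)\lesssim1$ and $L(\tau_1)\le1$, we conclude that $K\le C$, with $C$ independent of $K_0$, $K_1$, and $\nu$. Fix $K_0\ge2C$, and then fix $\nu$. This improves the bound on $K$.

\emph{Step 3: last-layer weights.} Integrate the equation for $b'$ in~\eqref{eq:outer}, using~\eqref{eq:depth}, \eqref{eq:coercive}, and $\int q\le K_0/\theta$. This gives $|b|\le CK_0^2/\theta$. Fix $K_1\ge2CK_0^2$. This improves the bound on $|b|$.

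\emph{Step 4: the positive part of $\rho_1$.} Let $C'$ be a large absolute constant, and suppose that $\rho_1>C'\zeta$. On $(t_1,t_3)$, all one-sided slopes of $\varphi$ are then at least $c\rho_1$. By~\eqref{eq:reduced}, every left neuron with $b<0$ and $z>0$ has
\begin{equation}
\label{eq:outward}
\xi'\le-c\,|b|\,\rho_1 .
\end{equation}
These neurons are heavy on average, because
\[
s_0\le S_1\lesssim\theta\av{b^2\,\one_{{\rm left},\,b<0,\,z>0}}^{1/2}.
\]
By~\eqref{eq:averages}, it follows that $q\gtrsim\rho_1/\theta$. Thus $(\rho_1)_+\lesssim\theta q+\zeta$ at almost all times, and
\begin{equation}
\label{eq:overshoot}
\int_{\tau_1}^\tau(\rho_1)_+\lesssim K_0 .
\end{equation}

\emph{Step 5: the bound on $u$.} Take a left neuron with $u>0$, so that $|b|\le2$. We apply~\eqref{eq:outer} in four cases.
\begin{itemize}
\item If $\xi\le t_1$, then $u'=O(\zeta)$.
\item If $t_1<\xi<t_2$, then $u'=\rho_1u+O(\zeta)$.
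\item If $\xi=t_2$, then $b\le-\frac12$ and, at almost every such time, $\xi'=0$. By~\eqref{eq:outward} this forces $\rho_1\le C'\zeta$. So $u'=(1+o(1))b'\le C\zeta$.
\item If $\xi>t_2$, then $D>0$ and $u'\le C(1+\zeta)$.
\end{itemize}
In all cases $(u_+)'\le(\rho_1)_+u_++C\zeta+C\one_{D>0}$. By Gr\"onwall's inequality, Lemma~\ref{lem:early}, \eqref{eq:depth}, and~\eqref{eq:overshoot}, we get $u\le e^{CK_0}o(1)=o(1)$. This improves the bound on $u$.

\emph{Step 6: the bound on $S_1$.} Suppose that $S_1\le2s_0\le c_2/4$. The last formula in~\eqref{eq:algebra}, with $\|\rho\|^2\le\frac65-c_2$ and $S_1,S_5\ge0$, gives
\[
S_5(2-S_5)\ge\tfrac52c_2-2S_1-o(1)\ge2c_2-o(1).
\]
Hence $S_5\le2-c_2+o(1)$, and the first formula in~\eqref{eq:algebra} gives $5\rho_1\le-c_2/2+o(1)<0$.

When $\rho_1<0$, equation~\eqref{eq:outer} shows that every left neuron satisfies
\[
(bz)'\le C(1+b^2)\zeta+C\one_{D>0}.
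\]
Indeed, apart from these errors, $(bz)'$ equals $0$, $\rho_1(z^2+b^2)$, or $(1+o(1))\rho_1z^2$ in the three cases of~\eqref{eq:outer}. So the total decrease of $S_1$ over all times at which $S_1\le2s_0$ is at most
\[
C\theta\int_{\tau_1}^\tau\Big(\av{1+b^2}\,\zeta+\av{\one_{D>0}}\Big)\lesssim\frac{K_0^2J}\theta+o(1)=o(1).
\]
Since $S_1(\tau_1)\ge2s_0$, we get $S_1\ge2s_0-o(1)$. The same holds for $S_5$.

All conditions have been improved, so they hold for all time. The inequalities in the statement are~\eqref{eq:penetration} and~\eqref{eq:loj}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The loss is nonincreasing, and Lemma~\ref{lem:late} bounds it below by $L^*$. So for all $t\ge0$,
\[
\|f(X)-y\|\ge Y\|r^*\|=\big(\sqrt{2/3}+o(1)\big)Y\ge0.8\,Y .
\]
Since $K$ is bounded, the trajectory has finite length and converges. Since $\int Q\,dt<\infty$, there are times tending to infinity at which the bounds of Lemma~\ref{lem:late} hold and $q\to0$. Along these times $r_o\to0$, so the limit fits every point outside the comb. Along the same times $\av{\one_{D>0}}\to0$. There are finitely many neurons, so in the limit all of them have $D=0$. The restriction of every limiting neuron to the comb then lies in $\cU$. Hence $r^*$, extended by zeros, is a left null vector of the limiting feature matrix.
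\end{proof}

\section{Conclusions}

For ReLU networks started from a zero last layer, the gap between the known guarantees for frozen and joint training reflects the dynamics. On the circle, the width at which a simple argument keeps every neuron close to its starting point is, in the worst case and up to a constant, also the width needed to reach zero loss. Just below it, training can discard the very features that would have solved the linear system. This proves an extreme form of the growth in condition number observed in~\cite{BDT}.

Several questions remain open. We do not know whether the factor $\|X\|^2$ in Theorem~\ref{thm:general} can be removed in dimensions above two, or whether a small set can be planted in data that span such a space. We have not treated a fixed positive step size over an infinite time horizon. It would also be interesting to know whether random labels on a regular grid lead to the same permanent failure.

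\begin{thebibliography}{99}
\small
\bibitem{AC} J.-P. Aubin and A. Cellina, \emph{Differential Inclusions}, Springer, 1984.

\bibitem{becchetti} L. Becchetti, M. Russo, and R. Skorupinski, \emph{Dimension-free rank lifting from random hyperplane arrangements}, arXiv:2609.39855, 2026.

\bibitem{BDT} A. R. Benson, A. Damle, and A. Townsend, \emph{Over-parametrized neural networks as under-determined linear systems}, arXiv:2010.15959, 2020.

\bibitem{BF} E. Boursier and N. Flammarion, \emph{Early alignment in two-layer networks training is a two-edged sword}, J. Mach. Learn. Res., 26 (2025).

\bibitem{chizat} L. Chizat, E. Oyallon, and F. Bach, \emph{On lazy training in differentiable programming}, NeurIPS, 2019.

\bibitem{du} S. S. Du, X. Zhai, B. P\'oczos, and A. Singh, \emph{Gradient descent provably optimizes over-parameterized neural networks}, ICLR, 2019.

\bibitem{HS} D. Holzm\"uller and I. Steinwart, \emph{Training two-layer ReLU networks with gradient descent is inconsistent}, J. Mach. Learn. Res., 23 (2022).

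\bibitem{karhadkar} K. Karhadkar, M. Murray, H. Tseran, and G. Mont\'ufar, \emph{Mildly overparameterized ReLU networks have a favorable loss landscape}, arXiv:2305.19510, 2023.

\bibitem{loj} S. \L ojasiewicz, \emph{Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels}, in Les \'Equations aux D\'eriv\'ees Partielles, CNRS, Paris, 1963, pp.~87--89.

\bibitem{maennel} H. Maennel, O. Bousquet, and S. Gelly, \emph{Gradient descent quantizes ReLU network features}, arXiv:1803.08367, 2018.

\bibitem{munteanu} A. Munteanu, S. Omlor, Z. Song, and D. P. Woodruff, \emph{Bounding the width of neural networks via coupled initialization: a worst case analysis}, ICML, 2022.

\bibitem{nguyen} Q. Nguyen, \emph{On the proof of global convergence of gradient descent for deep ReLU networks with linear widths}, ICML, 2021.

\bibitem{OS} S. Oymak and M. Soltanolkotabi, \emph{Toward moderate overparameterization: global convergence guarantees for training shallow neural networks}, IEEE J. Sel. Areas Inf. Theory, 1 (2020), pp.~84--105.

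\bibitem{SS} I. Safran and O. Shamir, \emph{Spurious local minima are common in two-layer ReLU neural networks}, ICML, 2018.

\bibitem{SY} Z. Song and X. Yang, \emph{Quadratic suffices for over-parametrization via matrix Chernoff bound}, arXiv:1906.03593, 2019.

\bibitem{williams} F. Williams, M. Trager, D. Panozzo, C. Silva, D. Zorin, and J. Bruna, \emph{Gradient dynamics of shallow univariate ReLU networks}, NeurIPS, 2019.

\bibitem{zhang} C. Zhang, S. Bengio, M. Hardt, B. Recht, and O. Vinyals, \emph{Understanding deep learning requires rethinking generalization}, ICLR, 2017.

\bibitem{zimmermann} J. P. Zimmermann, A. Balakin, M. Grillo, and G. Loho, \emph{Removing spurious minima for planar features by skip connections}, arXiv:2610.01728, 2026.
\end{thebibliography}

\appendix
\section{Supplementary material}

\subsection{Gradient flow as a limit of gradient descent}
\label{app:gd}

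Gradient descent is the Euler scheme for~\eqref{eq:flow} with $s_{ij}=\one_{w_j^Tx_i>0}$. The set of velocities allowed by~\eqref{eq:flow} is convex, compact, locally bounded, and upper semicontinuous in the parameters. So, as the step size tends to zero, the interpolated iterates have locally uniformly convergent subsequences, and every limit solves~\eqref{eq:flow}; see~\cite[Ch.~2]{AC}. The limits exist for all time, because~\eqref{eq:identities} gives $P(t)\le\sqrt{tL(0)}$.

Now let the data lie in a plane, with no two points parallel. Suppose that a limit has $w_j^Tx_i=0$ at time $t$, and that the two one-sided velocities point strictly away from the kink. The projection of $w_j$ onto the plane is nonzero, so the neuron lies on no other kink. The two velocities therefore keep their signs in a neighborhood of the current parameters. In that neighborhood, each step of gradient descent increases $|w_j^Tx_i|$ by at least a fixed multiple of the step size. Hence the limit has $w_j^Tx_i\ne0$ immediately after $t$. There are only countably many such times, so neurons do not rest on repelling kinks.

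\subsection{Planar data in higher dimensions}
\label{app:dim}

Suppose that the data lie on a great circle of $\bbS^{d-1}$. Only the projection of $w_j$ onto its plane affects the loss or changes during training. The initial projection has a uniform direction and an independent length $\kappa_j>0$, with
\[
\mu:=\mathbb{E}\kappa_j^2=\frac2d,\qquad \mathbb{E}\kappa_j^4=\frac8{d(d+2)}\le2\mu^2 .
\]
For a given residual, the equations~\eqref{eq:flow} are homogeneous of degree one in $(\alpha_j,w_j)$. Divide $\alpha_j$ and the projection of $w_j$ by $\kappa_j$, and use the time $\mu t$. We recover the planar equations with $\varepsilon=Y/(\mu\sqrt m)$. The only change is that neuron $j$ carries the weight $\kappa_j^2/\mu$ in every sum over neurons.

The proofs for the circle use only the equations of individual neurons, such sums, and the event $\cE$. Define $\cE$ with weighted counts. By Chebyshev's inequality it has probability at least $1-C/(m\delta^2)$. Theorems~\ref{thm:main} and~\ref{thm:circle} therefore hold with this probability, with $m$ replaced by $\mu^2m$ in the width conditions, and with $t$ replaced by $\mu t$.

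The matrix $H$ is $\mu$ times its planar counterpart, so a comb has $\lambda$ of order $\mu\delta^3$. For a comb alone, with $Y=h=1$, joint training thus fails for $C\mu^{-1/6}\lambda^{-11/6}\le m\le c\lambda^{-2}$. This completes the proof of Corollary~\ref{cor:lambda}.

\end{document}
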